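# Global Convergence of Stochastic Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stress minimization is non-convex, and the SMACOF algorithm can stop at a folded configuration even when all distances are exact. Stochastic SMACOF has been analyzed through its averaged algorithm, which has the same defect. This paper shows that a stochastic version can converge globally where its average does not. At each step, one random node stays fixed and its neighbors correct their distances to it, using a constant step size and an arbitrarily small dither. From every initialization, the expected error decays exponentially, down to a constant multiple of the root stress of the true configuration. The result covers noisy, weighted and range-limited measurements, and needs neither anchors nor extra dimensions. For a fixed range and point distribution, the constants are independent of the number of points $N$. In contrast, pairwise updates with the same mean direction and the same cost can remain trapped for $\exp(cN^{1/5})$ iterations.

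## I. Introduction

Multidimensional scaling (MDS) places $N$ objects in a low-dimensional space so that their distances match given dissimilarities. It is used to visualize data and to locate wireless nodes from range measurements. The usual criterion is Kruskal's stress [2], and the usual solver is the majorization algorithm SMACOF [3]. Large problems are handled by stochastic methods that read only a few dissimilarities at a time. These include stochastic proximity embedding (SPE) [4], stochastic gradient descent [5], [6], and the stochastic SMACOF algorithm of Rajawat and Kumar [1], which acts on random clusters of nodes. The rule that holds one point fixed and moves the others appears earlier in curvilinear component analysis [7], pivot SPE [8], and the Force Scheme [9].

These methods share the problem of local minima. The stress has non-global minima even for complete and exact data [10], and folded layouts are a familiar failure in localization [11]. Stochastic methods are reported to find better minima than batch methods [5]–[7], but the available theory does not explain this. The analysis in [1] compares the iterates with an averaged algorithm over a finite horizon. That algorithm only reaches a stationary point, and a roughly correct initialization is therefore recommended. Later work treats saddle points and local optimality [12].

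Global guarantees have been obtained by changing the method or the problem. Sequential trilateration [13] constructs the solution directly, semidefinite programming [14] uses an $N\times N$ relaxation, and the distributed iteration in [15] requires surrounding anchors. For the *squared* stress, extra dimensions remove the spurious minima [16], [17], and Yan and Zhao recently proved that one extra dimension suffices [18]. These landscape results assume complete, equally weighted distances, and they fail in the true dimension. To the best of our knowledge, no stochastic stress iteration was known to converge globally in the true dimension.

This paper studies the star-shaped clusters proposed for localization in [1]. The first contribution is a global error bound of the kind usually associated with strongly convex problems (Sec. III-B). Its proof rests on a geometric fact: two suitably chosen groups of cluster heads remove all reflections at once, however many nodes are misplaced. The second contribution shows that averaging cannot explain this bound, since pairwise updates have the same mean direction and stay trapped. Finally, consequences are derived for sparse, mobile and large networks (Sec. IV). The general strategy of combining reachability with a drift condition is standard for Markov chains [19]. The idea that shared noise can remove multiple equilibria of a mean-field system also appears in [20].

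The notation is as follows. Bold letters denote $N\times P$ matrices, and $f_n$ is the $n$-th row of $\mathbf F$. The Euclidean norm is $|\cdot|$, and
$$\|\mathbf F\|^2=\frac1N\sum_n|f_n|^2,\qquad [\![\mathbf F]\!]^2=\mathbb E\|\mathbf F\|^2 .$$
The centering matrix is $\mathbf J$, and $R_A$ is the reflection in a hyperplane $A$. All spans are affine. The symbols $\mathbb E_t$ and $\mathbb P_t$ indicate conditioning on the steps before time $t$. Positive constants $C$ and $c$ may change from line to line.

## II. Background and Problem Statement

### A. Stochastic SMACOF

At time $t$, let $\delta_{mn}(t)$ and $w_{mn}(t)$ be symmetric random dissimilarities and weights, with $\delta_{nn}=0$ and $w_{nn}=1$. The normalized stochastic stress is
$$\bar\sigma_t(\mathbf X)=\frac1{N^2}\sum_{m,n}\mathbb E\Big[w_{mn}(t)\big(\delta_{mn}(t)-|x_m-x_n|\big)^2\Big].$$

Stochastic SMACOF draws a subgraph and moves a fraction $\mu$ of the way to the minimizer of the SMACOF majorizer on that subgraph. On a tree, the majorizer is minimized edge by edge. For a star with head $j$, the update of [1], without its smoothing constant, is therefore
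$$x_n-x_j\ \longmapsto\ (1-\mu)(x_n-x_j)+\mu\delta_{nj}u_n,\qquad u_n=\frac{x_n-x_j}{|x_n-x_j|}.\tag{1}$$

### B. Global recovery

Let $\mathbf Y$ be the true configuration and let $\ell_{mn}=|y_m-y_n|$. Define
$$V(\mathbf X)=\min_g\|g\mathbf X-\mathbf Y\|,\qquad \varepsilon^2=\sup_t\bar\sigma_t(\mathbf Y),$$
where $g$ ranges over the isometries of $\mathbb R^P$. The measurement errors may be biased, correlated across pairs, or fixed in time. Thus $\varepsilon$ accounts for model mismatch as well as noise. The goal is to bring $V$ down to order $\varepsilon$ from an arbitrary starting point.

## III. Global Embedding via Star-Shaped Updates

### A. Algorithm outline

Fix $\mu\in(0,1)$ and $\eta\in(0,1]$. At each time, draw a head $j$ uniformly from the $N$ nodes, and draw one vector $\xi$ uniformly from the ball of radius $\eta$. Every node then performs
$$x_n^+=x_n+\mu w_{nj}\big(\Delta_nu_n+\psi(\Delta_n)\xi\big),\qquad \Delta_n=\delta_{nj}-|x_n-x_j|,\tag{2}$$
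where $\psi(s)=s^2/(1+s^2)$. If $x_n=x_j$, then $u_n$ is any unit vector determined by the past. Nodes with $w_{nj}=0$ do nothing. An equivalent form is
$$x_n^+=(1-\mu w_{nj})x_n+\mu w_{nj}\big(x_j+\delta_{nj}u_n+\psi(\Delta_n)\xi\big).\tag{3}$$
The function $\psi$ is 1-Lipschitz and satisfies $\psi(s)\le\min\{s^2,|s|/2,1\}$. Away from coincident points, the mean of (2) is a gradient step on $\bar\sigma_t$.

**Remark 1.** For binary weights, (2) differs from the update in [1] in two ways. First, it keeps the head fixed instead of the cluster centroid. This is only a translation when the cluster is the whole network, but it is a real difference for limited range. Second, it adds a dither $\xi$, which may be arbitrarily small and has no effect at an exact solution. Some such term is necessary for a result about every initialization, because (1) never leaves the span of the current points.

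### B. Asymptotic performance

#### 1) Assumptions

To treat all network sizes together, the geometry is described by a probability measure $\nu$ and a range $r>0$.

- **(A1)** The measurement arrays at different times, the heads, and the dithers are independent. All weights and dissimilarities lie in $[0,1]$.
- **(A2)** There is $\epsilon_w>0$ such that $w_{mn}(t)\ge\epsilon_w$ whenever $\ell_{mn}<r$.
- **(A3)** The support $\Omega\subset\mathbb R^P$ of $\nu$ has diameter at most one. Either $\Omega$ is finite, or $\nu$ vanishes on every hyperplane.
- **(A4)** $\Omega$ is a union of relatively open sets $G_0,\dots,G_I$ with the following properties.
  - (i) $G_0$ spans $\mathbb R^P$, and any two of its points are at distance less than $r$.
  - (ii) For each $i\ge1$, there are two $P$-tuples in $G_0\cup\dots\cup G_{i-1}$ that span hyperplanes $A_i$ and $A_i'$. Every $y\in\overline{G_i}$ is at distance less than $r$ from these $2P$ points, and $y$ and $R_{A_i}y$ lie strictly on the same side of $A_i'$.

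The bounds by one fix the units. Unlike in [1], the weights need not be identically distributed, so range-limited and capped Sammon weights are allowed. Assumption (A4) is a strengthened trilateration condition, and it holds in the standard network models.

**Lemma 1.** *Assumption (A4) holds in each of the following cases.*

- *(a) $\Omega$ spans $\mathbb R^P$ and $r$ exceeds its diameter.*
- *(b) $\Omega$ is connected, $\nu$ vanishes on hyperplanes, and $r>0$ is arbitrary.*
- *(c) $\Omega$ is a finite subset of a cube of side at least $r$, and every point of the cube is within $c_Pr$ of $\Omega$. Here $c_P>0$ depends only on $P$.*

The proof is given in Appendix A.

#### 2) Global convergence theorem

Write $V_t=V(\mathbf X_t)$.

**Theorem 1.** *Fix $\mu\in(0,1)$, $\eta\in(0,1]$, $\epsilon_w>0$, and a pair $(\nu,r)$ satisfying (A3) and (A4). There exist $C,c>0$ and a weak neighborhood $\mathcal U$ of $\nu$ with the following property. Let $N$ be arbitrary, let $y_1,\dots,y_N\in\Omega$ have their empirical measure in $\mathcal U$, and let (A1) and (A2) hold. Then, for every $\mathbf X_0\in\mathbb R^{N\times P}$ and every $t\ge0$,*
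$$\mathbb E V_t\le Ce^{-ct}V_0+C\varepsilon .\tag{4}$$

A single network is covered by taking $\nu$ to be its empirical measure. A configuration $\mathbf Y$ as in the theorem is called *admissible*. The neighborhood $\mathcal U$ will be shrunk finitely many times, and all constants below are uniform over admissible configurations, measurements and initializations.

The proof uses three lemmas, which are established in Appendices B, C and D.

**Lemma 2.** *Let $Z_t\ge0$ be an adapted process with $Z_0$ deterministic, and let $\zeta\ge0$. Suppose that there are $K\ge1$, $\gamma,z_0\in(0,1)$, integers $L,L'\ge1$, and $p,\zeta_0>0$ such that, for all $t,s\ge0$:*

- *(D1) $\mathbb E_tZ_{t+1}\le K(Z_t+\zeta)$;*
- *(D2) $\mathbb E_tZ_{t+s}\le\gamma^sZ_t+K$;*
- *(D3) $\mathbb E_tZ_{t+L}\le\gamma Z_t+K\zeta$ if $Z_t\le z_0$;*
- *(D4) $\max_{s\le L'}\mathbb P_t(Z_{t+s}\le z)\ge p$ if $Z_t\le4K$ and $\zeta\le\zeta_0$, where $z=z_0(2K)^{-L}/4$.*

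*Then $\mathbb EZ_t\le Ce^{-ct}Z_0+C\zeta$, where $C$ and $c$ depend only on $K,\gamma,z_0,L,L',p,\zeta_0$.*

**Lemma 3 (stability).** *Conditions (D1)–(D3) hold for $Z_t=V_t$ and $\zeta=\varepsilon$.*

**Lemma 4 (escape).** *Given $M,z>0$, one can shrink $\mathcal U$ and find $L',p,\varepsilon_0>0$ such that $V_0\le M$ and $\varepsilon\le\varepsilon_0$ imply $\max_{s\le L'}\mathbb P(V_s\le z)\ge p$.*

*Proof of Theorem 1.* Lemma 3 provides $K$, $\gamma$, $z_0$ and $L$. Conditionally on the past, the future iterates form another run that satisfies (A1) and (A2), with no larger $\varepsilon$. Lemma 4 with $M=4K$ therefore gives (D4), and Lemma 2 gives (4). ∎

#### 3) Unfolding

The key step is Lemma 4, in which neither $L'$ nor $p$ depends on $N$. It rests on two geometric facts. The first says that a node which hears at most $P$ correctly placed heads attains the correct distances to them, provided that it starts outside their span. The normal component of a point is its difference from its projection on that span.

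**Lemma 5.** *Let $a_1,\dots,a_k$, with $k\le P$, be affinely independent with span $A$. Let $y\in\mathbb R^P$ and $x\notin A$. Visit the points $a=a_i$ cyclically and apply*
$$x\leftarrow x+\mu'\big(|y-a|-|x-a|\big)\frac{x-a}{|x-a|},$$
*where $\mu'\in[\mu\epsilon_w,\mu]$ may change at every step. Then $x$ converges to the point $y^*$ obtained from $y$ by turning its normal component into the direction of the normal component of $x$.*

*Proof.* Each step multiplies the normal component of $x$ by a positive number, so $y^*$ does not change. Set
$$H(x)=\frac{|x-y^*|^2}{\operatorname{dist}(x,A)}.$$
For $y\notin A$, this is an increasing function of the hyperbolic distance from $x$ to $y^*$. Write $x=a+du$ with $d>0$ and $|u|=1$, and let $\delta=|y-a|=|y^*-a|$. Then
$$H(x)=\frac1{\operatorname{dist}(a+u,A)}\left[\frac{(d-\delta)^2}{d}+2\big(\delta-\langle u,y^*-a\rangle\big)\right].$$
A step preserves $u$, multiplies $d-\delta$ by $1-\mu'$, and gives $d^+\ge(1-\mu')d$. Hence
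$$H(x^+)\le H(x)-\mu'\frac{(d-\delta)^2}{\operatorname{dist}(x,A)} .$$
The sublevel sets of $H$ are bounded, so the squared residuals $(d-\delta)^2$ are summable. The step lengths thus tend to zero, and every limit point has the same distances to $a_1,\dots,a_k$ as $y$. These distances determine the projection on $A$ and the length of the normal component. The only possible limit point is $y^*$. ∎

With $k=P$, each node is left at its true position or at its mirror image. The second fact says that exchanging one head removes this ambiguity for all nodes simultaneously.

**Lemma 6.** *Let $a_1,\dots,a_P$ span a hyperplane $A$, and let $A_0$ be the span of $a_1,\dots,a_{P-1}$. For $y\notin A_0$, put $\omega(y)=\operatorname{dist}(y,A)/\operatorname{dist}(y,A_0)$, where the distance to the empty set is taken as one. Let $b\notin A$, and let $d'$ be the signed distance to the hyperplane $A'$ spanned by $A_0$ and $b$. Then*
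$$d'(y)\,d'(R_Ay)=\operatorname{dist}(y,A_0)^2\big(\omega(b)^2-\omega(y)^2\big).\tag{5}$$

*Proof.* For $P=1$ and $a_1=0$, this reads $(y-b)(-y-b)=b^2-y^2$. For $P\ge2$, project along $A_0$ to a plane. Let $\alpha$ and $\beta$ be the angles of $y$ and $b$, measured from $A$. The identity becomes $\sin(\alpha-\beta)\sin(-\alpha-\beta)=\sin^2\beta-\sin^2\alpha$. ∎

If $b$ maximizes $\omega$, then no node is strictly separated from its mirror image by $A'$. Apart from ties, a second application of Lemma 5 puts every node in its true position. Heads close to the chosen ones work equally well over a finite time, and they are drawn with a probability independent of $N$. Appendix D makes this argument precise and propagates it through the sets in (A4).

#### 4) Comparison with pairwise updates

Suppose instead that a uniformly random perfect matching is drawn at each time, and that each node applies (2) with its partner as $j$. This is SPE, or stochastic SMACOF with clusters of size two. It also moves $N$ nodes per iteration, and its mean increment equals that of (2) up to the factor $N/(N-1)$.

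**Theorem 2.** *Let $\mathbf Y^\circ$ consist of $k$ distinct points that span $\mathbb R^P$ and have diameter at most one. Let $\mathbf X^\circ$ be a non-global local minimizer of their unit-weight stress, with distinct points and with a Hessian that is positive definite modulo rigid motions. Form $\mathbf Y$ and $\mathbf X_0$ by repeating each point $N/k$ times. Use exact distances, with weight one between copies of a point and weight $\epsilon_w$ otherwise.*

*For every $\mu\in(0,1)$ and every sufficiently small $\epsilon_w>0$, there is $c>0$ such that the pairwise updates satisfy*
$$\mathbb P\Big(V_t\ge c\ \text{ for all }t\le e^{cN^{1/5}}\Big)\ge1-e^{-cN^{1/5}}$$
*for $0\le\eta\le\epsilon_w^2$ and all large $N$ divisible by $2k$.*

The proof, with examples on the line and in the plane, is given in Appendix E. On these instances, $\mathbf X_0$ is a stationary point, so SMACOF never leaves it. Theorem 1 applies to the same instances with any $\eta>0$, with constants independent of $N$. The escape is therefore due to the shared head, and the dither alone does not produce it.

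## IV. Implementation Aspects

### A. Sparse network localization

An update needs one broadcast of $(x_j,\xi)$ and one range measurement per neighbor. No node needs an anchor, an ordering of the network, or any memory beyond its own estimate.

Consider $N$ uniform points in a cube of diameter one, with $r\ge C_P(\log N/N)^{1/P}$. This range is a constant multiple of the connectivity threshold. For large $C_P$, a union bound over a grid shows that Lemma 1(c) applies with probability tending to one. For exact measurements, (4) then gives $\mathbb E\sum_te^{ct/2}V_t<\infty$. Hence the network localizes almost surely, at an exponential rate, from every initialization. In this sparse regime, the constants depend on the network.

### B. Mobile networks

Let $\mathbf Y(t)$ be deterministic admissible configurations in which each node moves at most $v$ per step. Suppose that $\bar\sigma_t(\mathbf Y(t))\le\varepsilon^2$, and that (A2) holds at each time with range $2r$. Choose $T$ with $Ce^{-cT}\le1/2$ in (4), and assume that $2Tv\le r$.

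On each block of $T$ steps, Theorem 1 applies to the positions frozen at the start of the block, with $\varepsilon+2Tv$ in place of $\varepsilon$. Iterating over the blocks gives the tracking bound
$$\mathbb E\min_g\|g\mathbf X_t-\mathbf Y(t)\|\le C'e^{-c't}V_0+C'(\varepsilon+v).$$

### C. Algorithm complexity

Fix $\nu$ and $r$ as in Theorem 1, and sample the points independently from $\nu$. Almost surely, the configuration is admissible for all large $N$. From a bounded initialization, an expected error of $\alpha+C\varepsilon$ then takes $O(\log(1/\alpha))$ iterations. The total number of operations and dissimilarity evaluations is
$$O\big(N\log(1/\alpha)\big).$$

The bound also applies to visualization of non-Euclidean data. For a fixed dissimilarity matrix with unit weights, $\bar\sigma(\mathbf X)^{1/2}\le\bar\sigma(\mathbf Y)^{1/2}+2V(\mathbf X)$. The expected root stress therefore comes, exponentially fast, within a constant factor of that of every admissible configuration.

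## V. Conclusion

Stochastic SMACOF with one shared head and a small dither converges globally in the true dimension. This holds for noisy and range-limited measurements, and on instances where SMACOF and pairwise updates are trapped.

Three limitations remain. The constants come from a compactness argument, so they are not explicit and may be very large when $\mu$, $\eta$ or $r$ is small. It is not shown that the dither can be dropped for almost every initialization. Finally, the centroid-preserving update with limited range is not covered.

## Appendix A: Proof of Lemma 1

For (a), take $G_0=\Omega$.

For (b), every nonempty relatively open subset of $\Omega$ has positive mass and hence spans $\mathbb R^P$. Let $G_0$ be such a set of diameter less than $r$. Let $G$ be the union of all sets that occur in finite sequences starting with $G_0$ and satisfying (ii). Such sequences can be concatenated.

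Let $y\in\overline G$. The points of $G$ at distance less than $r/2$ from $y$ span $\mathbb R^P$, so $P$ of them span a hyperplane $A'$ that misses $y$. Among these points, choose $a$ with $2|y-a|<\operatorname{dist}(y,A')$, and complete it to a $P$-tuple spanning a hyperplane $A$. Since $|R_Ay-y|\le2|y-a|$, condition (ii) holds on a neighborhood of $y$. Thus $G$ is open and closed, so $G=\Omega$. Compactness gives a finite sequence.

For (c), put a corner of the cube at the origin and let $s=r/(2\sqrt P)$. If $c_P$ is small, each subcube $S$ of side $s$ contains $P+1$ points of $\Omega$ forming a simplex of inradius at least $c'r$, where $c'$ depends only on $P$. Also, every point of $S$ is within $(\sqrt P+1)c_Pr$ of $\Omega\cap S$.

Take $G_0=\Omega\cap[0,s]^P$, and add the other points one at a time in increasing order of their largest coordinate. When $y$ is added, some subcube $S$ within distance $c_Pr$ of $y$ contains only earlier points. A weighted average of the signed distances from $y$ to the facets of the simplex in $S$ equals its inradius. So one facet hyperplane $A'$ is at distance at least $c'r$ from $y$. Span $A$ by points of $\Omega\cap S$, including the one nearest to $y$. For small $c_P$,
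$$|R_Ay-y|\le2(\sqrt P+2)c_Pr<c'r,$$
and all the points used are within $r/2+c_Pr<r$ of $y$. ∎

## Appendix B: Proof of Lemma 2

If $\zeta>\min\{\zeta_0,z\}$, the claim follows from (D2), so assume the contrary. By (D1),
$$\mathbb E_tZ_{t+s}\le(2K)^s(Z_t+\zeta).\tag{6}$$
Let $\phi_t=\min\{Z_t,z_0\}$. By (D3), the inequality $\mathbb E_t\phi_{t+L}\le\phi_t+K\zeta$ always holds. Choose a multiple $T\ge L'$ of $L$ with $\gamma^T\le1/4$, and set $W_t=\phi_t+\alpha Z_t$ with $\alpha\in(0,1]$. Then
$$\mathbb E_tW_{t+T}\le C\zeta+\begin{cases}(\gamma+\alpha(2K)^T)Z_t,&Z_t\le z_0,\\ (1-p/2)z_0+2\alpha K,&z_0<Z_t\le4K,\\ z_0+\alpha Z_t/2,&Z_t>4K.\end{cases}$$
The first case follows from (D3) and (6), and the third from (D2). In the second case, take $s$ from (D4). On the event $Z_{t+s}\le z$, (6) bounds the conditional mean of $\phi$ by $z_0/2$ at the next time in $t+L\mathbb N$. Each later block adds at most $K\zeta$, and (D2) gives $\mathbb E_tZ_{t+T}\le2K$.

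For small $\alpha$, all three cases yield $\mathbb E_tW_{t+T}\le(1-c)W_t+C\zeta$. Iterate this bound, use $\alpha Z_t\le W_t\le2Z_t$, and apply (6) between multiples of $T$. ∎

## Appendix C: Proof of Lemma 3

Applying a fixed isometry to all iterates gives another run of the algorithm, so the frame may be chosen freely. Assume that $0\in\Omega$. Put $\mathbf E_t=\mathbf X_t-\mathbf Y$ and $\theta_n=\sqrt{w_{nj}}\,|\delta_{nj}-\ell_{nj}|$. The variables $\theta_n(t)$ are independent of the past, and $N^{-1}\sum_n\mathbb E\theta_n(t)^2\le\varepsilon^2\le1$.

If $\ell_{nj}>0$, let $Q_{nj}$ be the orthogonal projector on the direction of $y_n-y_j$, and let $h_{nj}(a)=a\min\{1,a/\ell_{nj}\}$. If $\ell_{nj}=0$, let $Q_{nj}$ be the identity and $h_{nj}(a)=a\min\{1,a\}$. A *rigid field* has the form $f_n=Sy_n+b$ with $S$ skew-symmetric. Let $\Pi$ be the projector on the orthogonal complement of the rigid fields. The vectors $Q_{nj}(f_n-f_j)$ vanish for rigid fields.

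### 1) Geometric estimates

**Lemma 7.** *For small enough $\mathcal U$, there is $\kappa>0$ such that, for all $\mathbf F$ and $n$,*
$$\frac1{N^2}\sum_{\ell_{mj}<r}|Q_{mj}(f_m-f_j)|^2\ge\kappa\|\Pi\mathbf F\|^2,\qquad \frac1{N^2}\sum_{\ell_{mj}<r}|f_m-f_j|^2\ge\kappa\|\mathbf J\mathbf F\|^2,\tag{7}$$
$$\frac1N\sum_{j:\,\ell_{nj}<r}Q_{nj}\succeq\kappa\,\mathrm{Id},\qquad V(\mathbf Y+\mathbf F)\le\|\Pi\mathbf F\|+C\|\mathbf F\|^2.\tag{8}$$
*Each of the following can be arranged by a further shrinking of $\mathcal U$.*

- *(a) Given $s>0$, every node has at least $q_sN$ nodes at distance less than $s$, for some $q_s>0$.*
- *(b) Given $\beta>0$, there is $s\in(0,1]$ with $N^{-1}\sum_jh_{nj}(a)^2\le\beta^2a^2$ for all $n$ and all $a\le s$.*

*Proof.* Any finitely many nonempty relatively open subsets of $\Omega$ each contain at least $cN$ nodes when $\mathcal U$ is small. A finite cover by small balls gives (a). Let $\mathbf Y_0$ hold the centered positions of the nodes in $G_0$. Neighborhoods of $P+1$ affinely independent points of $G_0$ give $\mathbf Y_0^T\mathbf Y_0\succeq cN\,\mathrm{Id}$.

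Let $D$ be the first left-hand side in (7). After subtracting a rigid field, the restriction $\mathbf F_0$ of $\mathbf F$ to $G_0$ is centered and $\mathbf F_0^T\mathbf Y_0$ is symmetric. Double centering the matrix with entries $\langle y_m-y_j,f_m-f_j\rangle$ over $G_0$ gives $-(\mathbf Y_0\mathbf F_0^T+\mathbf F_0\mathbf Y_0^T)$. Since $\ell_{mj}\le1$,
$$N^2D\ge2\operatorname{tr}(\mathbf Y_0^T\mathbf Y_0\mathbf F_0^T\mathbf F_0)+2\operatorname{tr}\big((\mathbf F_0^T\mathbf Y_0)^2\big)\ge cN\sum_{y_n\in G_0}|f_n|^2.$$

For $i\ge1$, take small neighborhoods, inside $G_0\cup\dots\cup G_{i-1}$, of the $P$ points spanning $A_i'$. The compact set $\overline{G_i}$ misses $A_i'$. Hence any $y_n\in G_i$ and any nodes $j_1,\dots,j_P$ in the respective neighborhoods satisfy $\ell_{nj_k}<r$ and $\sum_kQ_{nj_k}\succeq c\,\mathrm{Id}$. Thus
$$|f_n|^2\le C\sum_k\big(|Q_{nj_k}(f_n-f_{j_k})|^2+|f_{j_k}|^2\big).$$
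Average over the $j_k$, sum over $n$, and induct on $i$. This gives $\|\mathbf F\|^2\le CD$, which proves the first bound in (7). The second follows from the same induction, starting with the variance identity on $G_0$.

The same averaging proves the first bound in (8) for $y_n\in G_i$. For $y_n\in G_0$, use $\sum_{y_j\in G_0}Q_{nj}\succeq\mathbf Y_0^T\mathbf Y_0$. Next, the rigid part $Sy_n+b$ of $\mathbf F$ has $\|S\|_{\rm op}\le C\|\mathbf F\|$. Comparison with the isometry $y\mapsto e^Sy+b$ proves the second bound in (8).

For finite $\Omega$, (b) holds because the nonzero distances are bounded below. Otherwise $\nu$ has no atoms. A finite cover then gives $s'\in(0,1)$ and a neighborhood $\mathcal U$ for which at most $\beta^2N/2$ nodes lie within $s'$ of any node. Take $s=\min\{1,\beta s'/2\}$. ∎

### 2) One-step estimates

Since $|\Delta_n|\le|e_n-e_j|+|\delta_{nj}-\ell_{nj}|$, (2) gives
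$$|e_n^+|\le3|e_n|+2|e_j|+2\theta_n,\qquad [\![\mathbf E_t]\!]\le5^t(\|\mathbf E_0\|+\varepsilon).\tag{9}$$
This proves (D1). The update also has the expansion
$$e_n^+=e_n-\mu w_{nj}Q_{nj}(e_n-e_j)+\chi_n,\qquad|\chi_n|\le C\big(h_{nj}(|e_n|)+h_{nj}(|e_j|)+\theta_n\big).\tag{10}$$
Indeed, replacing $\delta_{nj}$ by $\ell_{nj}$ changes (2) by at most $2\theta_n$. Let $a=|e_n-e_j|$. The remaining error is $O(a^2/\ell_{nj})$ by Taylor expansion when $a\le\ell_{nj}/2$, and it is always $O(a)$. When $\ell_{nj}=0$, only the dither contributes. Finally, $h_{nj}(a+a')\le4h_{nj}(a)+4h_{nj}(a')$.

Consider the linear map $f_n^+=f_n-\mu w_{nj}Q_{nj}(f_n-f_j)$. Averaging over $j$ and symmetrizing the cross term gives
$$\mathbb E_j\|\mathbf F^+\|^2=\|\mathbf F\|^2-\frac1{N^2}\sum_{n,j}\mu w_{nj}(1-\mu w_{nj})|Q_{nj}(f_n-f_j)|^2.\tag{11}$$
This identity remains true when every $Q_{nj}$ is replaced by the identity. That version, together with (3) and (7), gives $\mathbb E_t\|\mathbf J\mathbf X_{t+1}\|\le\gamma\|\mathbf J\mathbf X_t\|+2$, where $\gamma^2=1-\mu(1-\mu)\epsilon_w\kappa$. Since $V(\mathbf X)$ and $\|\mathbf J\mathbf X\|$ differ by at most one, (D2) follows.

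### 3) Recovery of a single node

A small value of $V$ still allows a few nodes to be far from their positions, so linearization alone does not give (D3). For $\rho\in(0,1]$, let $\mathcal H_t$ be the event that every head before time $t$ had error at most $\rho$ when it was used.

**Lemma 8.** *With constants independent of $n$, $t$ and $\rho$,*
$$\mathbb E\big[|e_n(t)|^2\,1_{\mathcal H_t}\big]\le Ce^{-ct}|e_n(0)|^2+C\rho^2+C\sum_{\tau<t}\mathbb E\theta_n(\tau)^2.$$

*Proof.* The measurements from time $t$ onward may be replaced by exact ones. It then suffices to apply Lemma 2 to $Z_\tau=|e_n(\tau)|^21_{\mathcal H_\tau}$ with $\zeta=\rho^2+\sup_\tau\mathbb E\theta_n(\tau)^2$.

Condition (D1) follows from (9). If $|e_j|\le1$, then (3) and convexity give $|e_n^+|^2\le(1-\mu w_{nj})|e_n|^2+16$. The mean of $w_{nj}$ is at least $\epsilon_wq_r$, so (D2) holds.

For $|e_n|\le s$, Lemma 7(b), (8) and (10) give
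$$(\mathbb E_\tau Z_{\tau+1})^{1/2}\le\big(\sqrt{1-\mu\epsilon_w\kappa}+C\beta\big)Z_\tau^{1/2}+C\zeta^{1/2}.$$
A small $\beta$ yields (D3) with $L=1$.

For (D4), now let $s=\min\{r,\sqrt z/11\}$. If $\zeta$ is small, then $\rho\le s$. By Lemma 7(a) and Markov's inequality, each step then has probability at least $q_s/2$ of satisfying both $\ell_{nj}<s$ and $|\delta_{nj}-\ell_{nj}|\le s$. At such a step, either $Z$ becomes zero or (3) gives
$$|e_n^+|\le(1-\mu w_{nj})|e_n|+\mu w_{nj}\big(|e_n|/2+5s\big).$$
The positive part of $|e_n|-10s$ is thus multiplied by at most $1-\mu\epsilon_w/2$. A bounded number of consecutive such steps brings $Z$ from $4K$ to at most $z$. ∎

### 4) Proof of (D3)

It suffices to consider time zero, in a frame with $\|\mathbf E_0\|=V_0$. The parameters $L$, $\beta$ and $\rho$ will be chosen in this order. Take $s$ from Lemma 7(b), put $s'=3^{-L}s/4$, and require $\rho\le s'$. For $t\le L$, define
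$$B_t^2=\mathbb E\Big[1_{\mathcal H_t}\frac1N\sum_n|e_n(t)|^2\,1\{|e_n(t)|>s\}\Big].$$

At most a fraction $V_0^2/s'^2$ of the nodes have $|e_n(0)|>s'$. Apply Lemma 8 to these nodes. For the others, (9) gives $|e_n(t)|\le s/2+3^L\sum_{\tau<t}\theta_n(\tau)$ on $\mathcal H_t$. If such a node has $|e_n(t)|>s$, its error is at most twice the last term. Therefore
$$B_t\le C\big(e^{-ct}+\rho/s'\big)V_0+C_L\varepsilon,$$
where $C$ and $c$ do not depend on $L$, $\beta$ or $\rho$.

Let $b_t=[\![1_{\mathcal H_t}\Pi\mathbf E_t]\!]$. By (7), (10), (11) and Lemma 7(b),
$$b_{t+1}\le\gamma b_t+C\big(\beta[\![\mathbf E_t]\!]+B_t+\varepsilon\big).$$
Iterating and using (9) gives
$$b_L\le\Big(\gamma^L+C\sum_{t<L}\gamma^{L-1-t}e^{-ct}+C_L(\beta+\rho/s')\Big)V_0+C_L\varepsilon.$$
Choose $L$, then $\beta$, then $\rho$, so that the bracket is at most $1/4$.

By (9) and Markov's inequality, $\mathbb P(\mathcal H_L^c)\le C(V_0+\varepsilon)^2$. Now (8) and the Cauchy–Schwarz inequality give
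$$\mathbb EV_L\le b_L+[\![\mathbf E_L]\!]\,\mathbb P(\mathcal H_L^c)^{1/2}+C[\![\mathbf E_L]\!]^2\le\tfrac14V_0+CV_0^2+C\varepsilon.$$
This is (D3) for small $z_0$. ∎

## Appendix D: Proof of Lemma 4

The proof takes limits of runs that fail to escape, and shows that the set of limits must contain the exact solution.

### 1) Limits of stalled runs

A *run* consists of an admissible $\mathbf Y$, measurement laws, a rule for coincident points, and an initial configuration. Its *state* is the empirical measure of the initial pairs $(y_n,x_n)$. Call a sequence of runs *stalled* if the empirical measures of $\mathbf Y$ tend to $\nu$, if $\varepsilon\to0$, and if $\mathbb P(V_s\le z)\to0$ for every fixed $s$.

If the lemma is false, there is a stalled sequence with $\|\mathbf X_0-\mathbf Y\|\le M$. Along a subsequence, its states converge weakly to a measure $\pi_0$ with first marginal $\nu$.

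If $\Omega$ is finite, choose affinely independent $a_1,\dots,a_P\in G_0$ on a facet of the convex hull of $G_0$. Since $a_1$ is an atom, $\pi_0$ has a support point $(a_1,x^*)$. If $\Omega$ is infinite, take any support point $(a_1,x^*)$ with $a_1\in G_0$. Translate both frames so that $a_1=x^*=0$. Then $|y|\le1$ on $\Omega$, and for some $\Lambda$ all runs in the sequence satisfy
$$\frac1N\sum_n\max\{|x_n|,4\}^2\le\Lambda.\tag{12}$$

Let $\mathcal B$ be the set of weak limits of states of stalled sequences satisfying (12). It contains $\pi_0$. It is tight by (12) and closed by a diagonal argument, so it is compact. It is also invariant under orthogonal maps of the $x$-coordinate.

A random pair $(y,x)$ with law in $\mathcal B$ will be called a *particle*. A measure is *correct on* $G$ if $x=y$ almost surely on $\{y\in G\}$.

### 2) Moves

*Claim 1. Let $\pi\in\mathcal B$, let $(a,a)$ be in its support, and let $|\xi|\le\eta$. There is a random vector $(y,x,w,u)$ such that $(y,x)$ has law $\pi$,*
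$$w\in[0,1],\qquad w\ge\epsilon_w\text{ if }|y-a|<r,\qquad|u|=1,\qquad x-a=|x-a|u,$$
*and the law of $(y,x^+)$ belongs to $\mathcal B$, where*
$$x^+=x+\mu w\big(\Delta u+\psi(\Delta)\xi\big),\qquad\Delta=|y-a|-|x-a|.\tag{13}$$

*Proof.* Take a stalled sequence that satisfies (12) and converges to $\pi$, and fix an integer $i\ge1$. Consider the event that, in the first step, the head and dither are within $1/i$ of $(a,a)$ and $\xi$, and $N^{-1}\sum_n\theta_n^2\le1/i$. Its probability has a positive lower limit along the sequence, whereas $\sum_{s\le i}\mathbb P(V_{s+1}\le z)\to0$. Some run of index at least $i$ therefore has an outcome in this event for which the corresponding conditional sum is at most $1/i$.

Restart that run from this outcome. As $i\to\infty$, the restarted runs are stalled. They satisfy (12) by (3), because $|x_j|\le2$. The empirical measures of $(y_n,x_n,w_{nj},u_n,x_n^+)$ are tight, and any limit point has the stated properties. In particular, the lower bound on $w$ passes to the limit because $|y-a|<r$ is an open condition. ∎

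Call (13) the *move* $(a,\xi)$. It displaces a particle by at most $2|x-y|$. Hence it fixes correct particles and preserves all support points of the form $(a',a')$. Using conditional distributions, successive moves can be realized on one particle trajectory.

### 3) Synchronization

*Claim 2. Let $\pi\in\mathcal B$ have support points $(a_i,a_i)$, $1\le i\le k\le P$, where the $a_i$ are any affinely independent points, with span $A$. Let $O$ be the set of points of $\Omega$ at distance less than $r$ from every $a_i$. There is $\pi^+\in\mathcal B$ such that:*

- *(a) $\pi^+$ is correct on every open set on which $\pi$ is correct;*
- *(b) $|x-a_i|=|y-a_i|$ for all $i$, $\pi^+$-almost surely on $\{y\in O\}$;*
- *(c) if $k=P$ and $G\subset O$ is open, then*
$$\pi^+\{y\in G,\ x\ne y\}\le\pi\{y\in G\setminus A,\ x\text{ is not strictly on the side of }A\text{ containing }y\}.$$

*Proof.* Fix $\alpha>0$. For $i=1,\dots,k$, make the move $(a_i,0)$ and then a move $(a_i,\xi_i)$, where $\xi_i\ne0$ is normal to $A$. If $x\ne a_i$, such a move changes the normal component by
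$$x_\perp^+=\lambda x_\perp+\mu w\psi(\Delta)\xi,\qquad\lambda\ge1-\mu.\tag{14}$$
Choose $\xi_i$ so small that, just before its use, the event $0<(1-\mu)|x_\perp|\le|\xi_i|$ has probability at most $\alpha/k$. Outside these exceptional events, a particle that is off $A$ stays off $A$, and it keeps its side if $k=P$.

Consider a particle with $y\in O$. If all its residuals $|y-a_i|-|x-a_i|$ vanish, it never moves. Otherwise, let $a_i$ be the first head with a nonzero residual. After the move $(a_i,0)$, this residual is still nonzero and $x\ne a_i$. By (14), the particle is off $A$ after the next move, unless it is exceptional.

Now repeat the moves $(a_i,0)$ cyclically. By Lemma 5, every non-exceptional particle with $y\in O$ converges to a point with zero residuals. This point is $y$ if $y\in A$. It is also $y$ if $k=P$ and the particle started strictly on the side of $y$.

The laws along the trajectory have a limit point in $\mathcal B$. Each of (a)–(c) is an upper bound on the mass of an open set of pairs $(y,x)$. Testing against continuous functions between zero and the indicator of that set shows that the limit point satisfies these bounds up to $\alpha$. Let $\alpha\to0$, take another limit point, and use the lower semicontinuity of the mass of open sets. ∎

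### 4) Unfolding the set $G_0$

Start from $\pi_0$ and apply Claim 2 to $a_1=0$. Suppose that (b) holds over $G_0$ for $a_1,\dots,a_k$, with $k<P$. Then each $(a_i,a_i)$ is a support point. Choose a support point $(a_{k+1},x^*)$ with $a_{k+1}\in G_0$ outside the span of $a_1,\dots,a_k$, using the prescribed point when $\Omega$ is finite. This is possible by (A3).

By (b), the points $x^*$ and $a_{k+1}$ have the same distances to $a_1,\dots,a_k$. An orthogonal map fixing $a_1,\dots,a_k$ therefore sends $x^*$ to $a_{k+1}$. Apply this map to the $x$-coordinate, and apply Claim 2 again. After $P$ stages, we have a hyperplane $A\ni0$ and a measure $\pi\in\mathcal B$ for which $x\in\{y,R_Ay\}$ almost surely over $G_0$.

Use the notation of Lemma 6, and let $\omega^*>0$ be the supremum of $\omega$ on $G_0\setminus A_0$. Any support point over $b\in G_0\setminus A$ can be taken to be $(b,b)$, after applying $R_A$ to $x$ if necessary.

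*The case of infinite $\Omega$.* For $0<\omega'<\omega^*$, choose such a support point with $\omega(b)>\omega'$. Apply Claim 2 to $a_1,\dots,a_{P-1},b$. By (5) and (c), the mass of incorrect particles over $G_0$ is at most
$$\nu\{y\in G_0\setminus A_0:\ \omega(y)>\omega'\}.$$
As $\omega'\uparrow\omega^*$, this tends to zero, because the set $\{\omega=\omega^*\}$ lies in two hyperplanes. A limit point in $\mathcal B$ is correct on $G_0$.

*The case of finite $\Omega$.* Take $\omega(b)=\omega^*$. By (5), a particle with $y\in G_0\setminus A'$ is strictly on the correct side of $A'$ unless $x=R_Ay\in A'$. Any such exceptional $y$ lies in $R_AA'$ and outside $A$. Since $A$ supports $G_0$, it lies on the same side of $A$ as $b$. This has two consequences.

- The residual is nonzero and $x\ne b$, because $|x-b|>|y-b|$.
- All exceptional $y$ lie on one side of $A'$, because the distinct hyperplanes $A'$ and $R_AA'$ meet only inside $A$.

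Make a move $(b,\xi)$, with $\xi$ normal to $A'$ and pointing to that side. By (14), all exceptional particles move to their correct side. The other particles over $G_0\setminus A'$ occupy finitely many positions off $A'$, so they keep their sides when $\xi$ is small. Claim 2(c) now gives a measure in $\mathcal B$ that is correct on $G_0$.

### 5) Propagation and contradiction

Suppose that $\pi\in\mathcal B$ is correct on $G=G_0\cup\dots\cup G_{i-1}$. Then $(a,a)$ is a support point for every $a\in G$. Apply Claim 2 to the tuple spanning $A_i$. The result is still correct on $G$, and it has $x\in\{y,R_{A_i}y\}$ over $G_i$. Next apply Claim 2 to the tuple spanning $A_i'$. By (A4) and (c), the result is correct on $G\cup G_i$. By induction, $\mathcal B$ contains a measure that is correct on $\Omega$.

Take a stalled sequence that satisfies (12) and converges to this measure. By (12), $\|\mathbf E_0\|$ is bounded and $N^{-1}\sum_n|e_n(0)|\to0$. The first bound in (9) then gives $\mathbb P(\mathcal H_t)\to1$ for all fixed $t$ and $\rho$. Averaging Lemma 8 over $n$ yields
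$$\mathbb E\big[V_t^2\,1_{\mathcal H_t}\big]\le Ce^{-ct}\|\mathbf E_0\|^2+C\rho^2+Ct\varepsilon^2.$$
For large $t$ and small $\rho$, the right side is eventually at most $z^2/2$. Hence $\liminf\mathbb P(V_t\le z)\ge1/2$, which contradicts stalling. ∎

## Appendix E: Proof of Theorem 2

Call the copies of one point a *group*. Let $\bar{\mathbf X}$ be the configuration of the $k$ group centroids, let $\tilde x_n$ be the offset of $x_n$ from its centroid, and put $U=\|\tilde{\mathbf X}\|$. Let $W$ be the distance from $\bar{\mathbf X}$ to the set of isometric copies of $\mathbf X^\circ$.

Fix $\alpha>0$ so small that, for $W\le\alpha$, the centroids are separated and $V\ge c$. By the Hessian assumption, we may also arrange that a gradient step of small size $\lambda$ on the $k$-point stress multiplies $W$ by at most $1-c\lambda$ there. Define the trap
$$\mathcal T=\{U\le K\epsilon_w,\ W\le\alpha\},$$
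where $K\epsilon_w\le1$. Fix a configuration in $\mathcal T$ and a dither, and take expectations over the matching.

### 1) Mean behavior

Within a group, the undithered increment is $-\mu(\tilde x_n-\tilde x_j)$. All other contributions to $\mathbf X^+-\mathbf X$ have norm at most $C\epsilon_w$. The computation in (11) gives
$$[\![\tilde{\mathbf X}+\mathbf X^+-\mathbf X]\!]\le\big(1-2\mu(1-\mu)/k\big)^{1/2}U+C\epsilon_w\le(K-1)\epsilon_w\tag{15}$$
for a large $K$ independent of $\epsilon_w$. Note that $U^+\le\|\tilde{\mathbf X}+\mathbf X^+-\mathbf X\|$.

The undithered increments within groups cancel in the centroids. Between groups, replacing nodes by their centroids changes $\Delta_nu_n$ by at most $C|\tilde x_n-\tilde x_j|$, since the centroids are separated. So $\mathbb E\bar{\mathbf X}^+$ is a gradient step of size comparable to $\epsilon_w$, up to an error $O(\epsilon_wU+\eta)$. For small $\epsilon_w$, its distance from the copies of $\mathbf X^\circ$ is at most
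$$(1-c\epsilon_w)\alpha+CK\epsilon_w^2<\alpha.\tag{16}$$
Fix such an $\epsilon_w$.

### 2) Concentration

Let $R=1+\max_n|\tilde x_n|$. By (15) and (16), leaving $\mathcal T$ requires a fixed deviation in one of $kP+1$ averages over the matching. Their terms are $O(R^2)$. Reveal the matching one pair at a time. Changing a revealed partner can be compensated by switching two pairs, so the martingale differences are $O(R^2/N)$. Azuma's inequality bounds the exit probability by $C\exp(-cN/R^4)$.

### 3) The largest offset

In $\mathcal T$, the centroids are at bounded distances from one another and move by bounded amounts. Hence (3) gives
$$|\tilde x_n^+|\le(1-a)|\tilde x_n|+a|\tilde x_j|+C,\qquad a=\mu w_{nj}\in[\mu\epsilon_w,\mu].$$
Let $s_n=e^{\lambda|\tilde x_n|}$ with $\lambda\le1$, and let $\Phi=N^{-1}\sum_ns_n$. For a matched pair,
$$s_n^++s_j^+\le e^{C\lambda}\big(s_n^{1-a}s_j^a+s_n^as_j^{1-a}\big).$$
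The bracket is always at most $s_n+s_j$. If either offset is at most 2, it is at most $(s_n+s_j)/2+C$. Since $U\le1$, each node has such a partner with probability at least $1/2$. Thus $\mathbb E\Phi^+\le e^{C\lambda}(3\Phi/4+C)\le7\Phi/8+C$ for small $\lambda$.

Let $T$ be the exit time from $\mathcal T$. Since $\Phi_0=1$, we have $\mathbb E[\Phi_t1\{T>t\}]\le C$ for all $t$. Splitting according to whether $R>N^{1/5}$ gives
$$\mathbb P(T=t+1)\le CNe^{-\lambda N^{1/5}}+Ce^{-cN^{1/5}}.$$
A union bound over $t$ proves the theorem. ∎

### 4) Examples

On the line, take $\mathbf Y^\circ=(0,\tfrac12,1)$ and $\mathbf X^\circ=(-\tfrac16,-\tfrac13,\tfrac12)$. The gradient vanishes at $\mathbf X^\circ$. Near this point, the stress is a positive quadratic that is strictly convex modulo translations.

In the plane, take the twisted square of [10]. Here $\mathbf Y^\circ$ is a square of side $a$. The configuration $\mathbf X^\circ$ is a rectangle with sides $a/q$ and $\sqrt2a/q$, where $q=3-\sqrt3$, labeled so that the diagonals of the square become its long sides. The ratio $q_{mn}$ of target to actual length equals $q$ on the sides and $2-q$ on the diagonals. With the rectangle numbered cyclically, the gradient vanishes and half the Hessian form is
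$$\sum_{m<n}q_{mn}\langle u_{mn},f_m-f_n\rangle^2-(q-1)|f_1-f_2+f_3-f_4|^2,$$
where $u_{mn}$ are the edge directions. Write $f_n$ as an affine field plus $(-1)^nv$. The cross terms cancel, the alternating part contributes $8(2-q)|v|^2$, and the affine part contributes a positive amount unless it is rigid.
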